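\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\vx}{\bm x}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}

\title{Interval Certification of ReLU Networks Is Polynomially Equivalent to Lipschitz Certification: A Monotone Circuit Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two scalable routes to deterministic $\ell_\infty$ robustness: certify a standard network by interval bound propagation (IBP), or build a network that is Lipschitz by design. We prove that they have the same expressive power up to polynomial overhead. For every ReLU network, of any depth and with any Lipschitz constant, there is a polynomially larger $\ell_\infty$-distance net whose output margin reproduces all of its IBP certificates, with an inverse-polynomial loss in radius. The converse also holds. The main step is a theorem on Boolean functions: networks with nonnegative weights and nondecreasing piecewise linear activations can be simulated by monotone Boolean circuits of polynomial size, although their neurons take exponentially many values. This extends the theorem of Beimel and Weinreb from threshold gates to deep real-valued networks. Finally, we show that the equivalence depends on activations being element-wise. With MaxMin activations, IBP certifies a dataset on which every Lipschitz network of subexponential size loses a factor of three in radius.
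\end{abstract}

\section{Introduction}

A certified defense proves that a classifier keeps its prediction on a ball around the input. For $\ell_\infty$ balls, two deterministic methods cost about as much as a forward pass. Interval bound propagation (IBP) \cite{mirman18,gowal} pushes a box through an unconstrained network. Lipschitz architectures, such as GroupSort \cite{anil}, $\ell_\infty$-distance nets \cite{zhang21,zhang22a} and SortNet \cite{zhang22b}, constrain every layer and read the radius from the output margin.

Zhang, Jiang, He and Wang \cite{zhang22b} explained the differences among Lipschitz architectures by relating them to Boolean circuits. On the strength of their experiments, they also suggested that designing Lipschitz models may be a better route than relaxing standard ones. Their theory does not compare the two routes. Universality theorems do not settle the matter either, since both routes are universal at exponential size \cite{anil,baader}. The question is whether a \emph{small} network of one kind can certify something that no small network of the other kind can.

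There is a good reason to expect IBP to win. A Lipschitz network never amplifies a difference, so only the first few bits of each neuron matter. A standard network can store information in low-order bits and amplify it later. Rounding its neurons to a fixed grid requires a number of levels proportional to the product of the weight norms, which is exponential in the depth.

\textbf{Theoretical contributions}. We prove that this extra precision gives no superpolynomial advantage to ReLU networks. One $\ell_\infty$-distance net of polynomial size matches the IBP certificates of a given network at all inputs and all radii. The proof replaces the fixed grid by a linearization of the network that adapts to the input and to the scale being examined. We then show that precision does help once the network contains order statistics. The paper is organized as follows.
\begin{itemize}
\item We state the polynomial equivalence between IBP on standard networks and margin certification of Lipschitz networks (Section \ref{sec:equiv}).
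\item We show that IBP on MaxMin networks is exponentially stronger than both (Section \ref{sec:sep}).
\item We simulate monotone neural networks by monotone Boolean circuits, and derive the equivalence from this (Section \ref{sec:mono}).
\end{itemize}

\section{Related Work}

\textbf{Expressive power under interval bounds}. Baader et al.\ \cite{baader} proved a universal approximation theorem for IBP, with networks of exponential size. Mirman et al.\ \cite{mirman21} proved impossibility results for exact certification and for one hidden layer. Zhang et al.\ \cite{zhang22a} contrasted these with the exact universality of $\ell_\infty$-distance nets. Our results compare sizes when a small loss in radius is allowed.

\textbf{Monotone networks and circuits}. Beimel and Weinreb \cite{bw} gave polynomial-size monotone circuits for a threshold gate with arbitrary nonnegative weights. This is the closest predecessor of our main theorem. It applies gate by gate to monotone threshold networks, as studied by Mikulincer and Reichman \cite{mr}, because their wires carry bits. It does not apply in this way when wires carry real numbers. For the general monotone real circuits of Pudl\'ak \cite{pudlak}, Rosenbloom \cite{rosenbloom} showed by counting that no simulation exists, and de Rezende et al.\ \cite{derezende} gave an explicit separation for formulas.

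\textbf{Communication protocols}. We use the description of circuits by dag-like protocols \cite{kw,razborov,sokolov}. Our lower bound follows the method of Garg et al.\ \cite{ggks}, with a covering lemma in the spirit of \cite{lmmpz}. The hard problem is modeled on the stone formulas of \cite{ajpu}. The idea of packing many equalities into one large number, on a graph that is hard to pebble, is from \cite{derezende}.

\section{The Expressive Power of Interval and Lipschitz Certificates}

\subsection{Preliminaries}

\textbf{Notations}. We write $[n]=\{1,\dots,n\}$ and $\clip(t)=\min(\max(t,0),1)$. Inputs lie in $[0,1]^d$. The symbol $\poly$ denotes a universal polynomial.

\textbf{Standard networks and IBP}. A \emph{standard network} $f$ is a sequence of neurons. Each applies a continuous, nondecreasing, piecewise linear activation to an affine function of the inputs and earlier neurons. The logits $f_c$ are affine functions of the neurons. This covers ReLU, leaky ReLU and hard tanh, with convolutions and skip connections. All parameters are rational, and no norm constraint is imposed. The \emph{length} of $f$ is the number of bits in its description.

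IBP starts from the endpoints $\bm\ell=\vx-\epsilon\bm1$ and $\bm u=\vx+\epsilon\bm1$. An affine function with weights $\bm w=\bm w_+-\bm w_-$, split into positive and negative parts, and with bias $b$ receives the endpoints
\begin{equation}\label{eq:ibp}
\bm w_+^{\mathrm T}\bm\ell-\bm w_-^{\mathrm T}\bm u+b\qquad\text{and}\qquad \bm w_+^{\mathrm T}\bm u-\bm w_-^{\mathrm T}\bm\ell+b .
\end{equation}
Activations are applied to each endpoint. IBP \emph{certifies class $c$ at $\vx$ with radius $\epsilon$} if the lower endpoint of $f_c-f_{c'}$ is positive for every $c'\ne c$.

\textbf{Lipschitz networks}. A \emph{Lipschitz network} $F$ is a circuit whose gates are arbitrary functions $\mathbb R^2\to\mathbb R$ that are 1-Lipschitz for the $\ell_\infty$-norm. Its size counts inputs, gates and outputs. Norm-bounded affine maps and sorting decompose into polynomially many such gates, so all the architectures in \cite{zhang22b} that are Lipschitz throughout are included. We say that $F$ \emph{certifies class $c$ at $\vx$ with radius $r$} if $F_c(\vx)-F_{c'}(\vx)\ge2r$ for every $c'\neq c$. An \emph{$\ell_\infty$-distance net} is the layered special case with neurons $\|\bm v-\bm w\|_\infty+b$.

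\subsection{Equivalence for standard networks}\label{sec:equiv}

Our main result turns any standard network into a Lipschitz one.

\begin{theorem}\label{thm:main}
For every standard network $f$ of length $N$ and every integer $Q\ge1$, there is an $\ell_\infty$-distance net $F$ of size $\poly(N,Q)$ with the following property. For all $\vx\in[0,1]^d$, $\epsilon\in[0,1]$ and $c$, if IBP on $f$ certifies class $c$ at $\vx$ with radius $\epsilon$, then $F$ certifies class $c$ at $\vx$ with radius $\epsilon-\frac1{2Q}$. If $\epsilon$ and the coordinates of $\vx$ are multiples of $1/Q$, then $F$ certifies radius $\epsilon$.
\end{theorem}

The proof is in Section \ref{sec:mono}. The converse is a simpler discretization argument, given in Appendix \ref{app:converse}.

\begin{proposition}\label{prop:converse}
For every Lipschitz network $F$ of size $s$ and every integer $Q\geq1$, there is a ReLU network $f$ of length $\poly(s,Q)$ with the following property. If $F$ certifies class $c$ at $\vx\in[0,1]^d$ with radius $r\in[1/Q,1]$, then IBP on $f$ certifies class $c$ at $\vx$ with radius $r-1/Q$.
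\end{proposition}

\textbf{Implications}. The network $F$ in Theorem \ref{thm:main} does not depend on a dataset. For 8-bit images, take $Q=255$. Then, under every data distribution and at every radius $k/255$, the certified accuracy of $F$ is at least the IBP-certified accuracy of $f$. The size of $F$ does not depend on the Lipschitz constant or the logit margin of $f$, except through the number of bits in its weights.

\textbf{Discussion with prior works}. Theorem \ref{thm:main} supports the proposal of \cite{zhang22b}: relative to IBP on standard networks, restricting to Lipschitz models costs only a polynomial factor. Proposition \ref{prop:converse} limits the advantage described in \cite{zhang22a}, which disappears once an inverse-polynomial loss in radius is allowed. Gaps observed between the two methods must therefore come from polynomial factors, optimization or generalization.

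\subsection{Separation for networks with order statistics}\label{sec:sep}

IBP also applies to MaxMin activations and max-pooling, by taking the maximum or minimum of lower endpoints and of upper endpoints separately. Theorem \ref{thm:main} fails for such networks.

\begin{theorem}\label{thm:sep}
There are a constant $a>0$ and explicit two-class datasets in $\{0,\frac13,\frac23,1\}^d$, for infinitely many $d$, with the classes at $\ell_\infty$-distance $1$, such that the following hold for all fixed $\epsilon<\frac12$ and $r>\frac16$ and all large $d$.
\begin{enumerate}
\item[(i)] IBP on a MaxMin network of length $\poly(d)$ certifies the whole dataset with radius $\epsilon$.
\item[(ii)] Every Lipschitz network certifying it with radius $r$ has size at least $2^{d^a}$.
\item[(iii)] Every standard network on which IBP certifies it with radius $r$ has length at least $2^{d^a}$.
\end{enumerate}
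\end{theorem}

We give the proof in Appendix \ref{app:sep}. In \cite{zhang22b}, order statistics determine which functions a norm-constrained network can represent. Under IBP they play a different role. ReLU networks can imitate a maximum to polynomial precision, as the proof of Proposition \ref{prop:converse} shows, but the network in (i) uses maxima at exponential precision.

\section{From Monotone Networks to Boolean Circuits}\label{sec:mono}

A \emph{monotone network} is a standard network with one output whose weights are all nonnegative. Its biases may have either sign. A \emph{monotone circuit} has binary AND and OR gates and the constants $0,1$.

\begin{theorem}\label{thm:mono}
If $f$ is a monotone network of length $N$, then the Boolean function $z\mapsto\mathbb I(f(z)>0)$ on $\{0,1\}^d$ has a monotone circuit of size $\poly(N)$.
\end{theorem}

AND and OR are themselves clipped sums. Hence monotone networks of polynomial length compute exactly the functions that have polynomial-size monotone circuits.

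The full proof is in Appendix \ref{app:mono}, and we sketch it here. Alice holds $x$ with $f(x)>0$ and Bob holds $y$ with $f(y)\le0$. They must find $i$ with $x_i>y_i$ while remembering only $O(\log N)$ bits. At a given scale, each player expands the neurons that are far from their kinks and leaves the others alone. This writes the output as a constant, determined by the set of expanded neurons, plus a sum of small terms. If the two constants agree, the players compare the small terms and move to an earlier neuron. Otherwise they locate a neuron on which they differ substantially.

The difficulty is that this difference may favor Bob. In that case he has a surplus, which Alice must be making up for elsewhere. The players cannot remember all such surpluses. We arrange that each new one is so much larger than the last that the last can be forgotten. The scale then grows geometrically, so this can happen only polynomially many times at each neuron.

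\begin{proof}[Proof of Theorem \ref{thm:main}]
For $i\in[d]$ and multiples $\theta\in[-1,2]$ of $1/Q$, introduce Boolean variables $p_{i,\theta}$ and $q_{i,\theta}$. Put
\[
\ell_i=-1+\frac1Q\sum_{\theta>-1}p_{i,\theta},\qquad u_i=2-\frac1Q\sum_{\theta<2}q_{i,\theta}.
\]
Run IBP formally from these endpoints, whether or not $\bm\ell\le\bm u$. By \eqref{eq:ibp}, the lower endpoints and negated upper endpoints form a network with nonnegative weights. Its activations are $\sigma(t)$ and $-\sigma(-t)$, where $\sigma$ ranges over the activations of $f$. Let $L_{c,c'}(\bm\ell,\bm u)$ be the lower endpoint of $f_c-f_{c'}$. Theorem \ref{thm:mono} gives a monotone circuit $C_c$ of size $\poly(N,Q)$ that accepts exactly when $L_{c,c'}>0$ for all $c'\ne c$.

In $C_c$, replace $p_{i,\theta}$ by $x_i-\theta$ and $q_{i,\theta}$ by $\theta-x_i$. Replace AND and OR by $\min$ and $\max$, and the constants $0,1$ by $-2,2$. Call the result $F_c(\vx)$. Thresholding commutes with $\min$ and $\max$. So for $r\in[-1,1]$, we have $F_c(\vx)\ge r$ exactly when $C_c$ accepts the endpoints obtained by rounding $\vx-r\bm1$ down and $\vx+r\bm1$ up to the grid.

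Suppose IBP certifies $c$ at $\vx$ with radius $\epsilon$. For $r=\epsilon-1/Q$ the rounded endpoints satisfy $\bm\ell\ge\vx-\epsilon\bm1$ and $\bm u\le\vx+\epsilon\bm1$. Thus $F_c(\vx)\ge\epsilon-1/Q$. If $\vx$ and $\epsilon$ are on the grid, we may take $r=\epsilon$.

Now let $c'\ne c$ and $r\in(-\epsilon,1]$. The rounded endpoints satisfy $\bm\ell\le\vx+\epsilon\bm1$ and $\bm u\ge\vx-\epsilon\bm1$. Exchanging the two input endpoints exchanges the endpoints of every neuron, so
\[
L_{c',c}(\bm\ell,\bm u)\le L_{c',c}(\vx+\epsilon\bm1,\vx-\epsilon\bm1)=-L_{c,c'}(\vx-\epsilon\bm1,\vx+\epsilon\bm1)<0 .
\]
Hence $F_{c'}(\vx)\le-\epsilon$, which gives the required margin.

It remains to write $F$ as an $\ell_\infty$-distance net. As in \cite{zhang22b}, one such neuron computes $\pm v_i+b$ or $\max(\pm v_i,\pm v_j)$ on a bounded set: give the selected coordinates weights of large magnitude and cancel that magnitude with the bias. Since $\min(v_i,v_j)=-\max(-v_i,-v_j)$, a net of polynomial size agrees with $F$ on $[0,1]^d$.
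\end{proof}

\section{Conclusion}

IBP on standard networks and margin certification of Lipschitz networks have the same power, up to polynomial overhead in size and inverse-polynomial loss in radius. The link between them is that monotone networks with element-wise piecewise linear activations are no stronger than monotone Boolean circuits. Adding the maximum of two neurons breaks this link and makes IBP exponentially stronger.

\section*{Limitations and Open Problems}

\textbf{Regarding efficiency}. The polynomial in Theorem \ref{thm:main} has large degree. The theorem asserts that a small network exists and does not provide a practical conversion or training method. The datasets in Theorem \ref{thm:sep} are artificial and exponentially large.

\textbf{Beyond piecewise linear activations}. The proof of Theorem \ref{thm:mono} uses exact linearity between kinks. We do not know whether it extends to sigmoid or tanh networks with large weights.

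\textbf{Beyond intervals}. Our results concern IBP in exact arithmetic. They say nothing about tighter linear or semidefinite relaxations.

\appendix

\section{Protocols and Monotone Circuits}

Alice holds $x\in\mathcal X$ and Bob holds $y\in\mathcal Y$. A \emph{protocol} is a rooted acyclic graph of out-degree at most two in which every node carries a rectangle $X\times Y\subseteq\mathcal X\times\mathcal Y$. The root carries $\mathcal X\times\mathcal Y$. The rectangle of an inner node is covered by those of its children. Each leaf names an answer that is correct on its whole rectangle. The size is the number of nodes.

\begin{fact}[\cite{razborov,sokolov}]\label{fact:kw}
Let $h$ be a nonconstant monotone Boolean function, $\mathcal X=h^{-1}(1)$ and $\mathcal Y=h^{-1}(0)$. If a protocol of size $S$ finds $i$ with $x_i>y_i$, then $h$ has a monotone circuit of size $O(S)$.
\end{fact}

We build protocols from two operations. A player may \emph{announce} a quantity with $V$ possible values, which splits the current rectangle using $O(V)$ nodes. The players may also \emph{forget}, by moving to a node whose rectangle contains the current one. Empty rectangles are deleted. We use two subroutines, each run inside an arbitrary fixed rectangle.

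\textbf{Tracing}. Suppose a Boolean circuit of size $S$, with negations allowed, gives different outputs on strings computed by Alice and by Bob. With $O(S)$ nodes they find a position at which the strings differ. They remember a gate and its two different values, announce its arguments, and move to an argument that differs.

\textbf{Scanning}. Suppose they hold vectors in $\{-V,\dots,V\}^s$ and Alice's has the larger sum. With $\poly(s,V)$ nodes they find a coordinate at which hers is larger. They remember an index $i$, initially $s$, and the two sums of the first $i$ entries. They announce the $i$-th entries, and stop if hers is larger. Otherwise they pass to $i-1$, where her sum is still larger.

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}

\subsection{Normal form and linearization}

A nondecreasing piecewise linear function is a constant plus a nonnegative combination of functions of the forms $\min(t-\alpha,0)$, $\max(t-\alpha,0)$ and $\min(\max(t-\alpha,0)-\alpha',0)$. Since $\max(\cdot,0)$ and $\min(\cdot,0)$ are positively homogeneous, denominators can be cleared. So, at polynomial cost, we may assume that the network has neurons $1,\dots,s$ of the following form. The first $d$ are the inputs, $v_l=z_l$. The others are
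\[
u_l=c_l+\sum_{j<l}w_{lj}v_j,\qquad v_l=\max(u_l,0)\ \text{ or }\ v_l=\min(u_l,0),
\]
with integers $c_l$ and $w_{lj}\ge0$. The function to compute is $h(z)=\mathbb I(u_s>0)$, which we may assume nonconstant. For an input $l$, set $c_l=1$ and $w_{lj}=0$. Then every neuron satisfies
\begin{equation}\label{eq:lin}
v_l\neq0\quad\Longrightarrow\quad v_l=c_l+\sum_{j<l}w_{lj}v_j .
\end{equation}

Fix $z$, a neuron $n>d$ and a scale $\rho>0$. For $l=n-1,\dots,1$, define the \emph{weight} $\lambda_l$ and the \emph{type} $\tau_l$ by
\begin{equation}\label{eq:lambda}
\lambda_l=w_{nl}+\sum_{l<j<n,\ \tau_j\ne0}\lambda_jw_{jl},\qquad \tau_l=\operatorname{sgn}(v_l)\,\mathbb I(\lambda_l|v_l|>\rho).
\end{equation}
Call $l$ \emph{active} if $\tau_l\ne0$ and \emph{frozen} otherwise. Thus $\lambda_l$ is the sum, over paths from $l$ to $n$ whose interior neurons are active, of the product of the weights on the path. Multiply \eqref{eq:lambda} by $v_l$, sum over $l$, and apply \eqref{eq:lin} to the active neurons. This gives
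\begin{equation}\label{eq:decomp}
u_n=\beta+\sum_{l\text{ frozen}}\lambda_lv_l,\qquad\text{where}\quad \beta=c_n+\sum_{l\text{ active}}\lambda_lc_l .
\end{equation}
Boolean circuits of size $\poly(N)$ compute $\beta$ from $\tau$, and $\lambda_l$ from $\tau_{l+1},\dots,\tau_{n-1}$.

\begin{lemma}\label{lem:stable}
For every $z$, $n$ and $\Delta>0$, there is $\rho\in\{2\Delta,4\Delta,\dots,2s\Delta\}$ at which every $l<n$ satisfies $\lambda_l|v_l|\le\rho-\Delta$ or $\lambda_l|v_l|>\rho+\Delta$.
\end{lemma}
\begin{proof}
By downward induction on $l$, increasing the scale can only decrease the weights and shrink the active set. That set has fewer than $s$ elements. So it is the same at two consecutive scales among $\Delta,3\Delta,\dots,(2s+1)\Delta$. Between these two scales the weights are constant. Take $\rho$ to be their midpoint.
\end{proof}

\subsection{Propagating a surplus}

Let Alice hold $x\in h^{-1}(1)$ and Bob hold $y\in h^{-1}(0)$. Write $A_l,a_l$ for her values of $u_l,v_l$, and $B_l,b_l$ for his. A \emph{hint} is a pair $(k,\gamma)$, where $k\in[s]$ and $\gamma$ is zero or a power of two in $[1/8,2^{\poly(N)}]$. It will record that $b_k$ exceeds $a_k$ by at least $\gamma$. From a hint, Bob computes
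\[
E_l=\sum_{j<l}w_{lj}e_j,\qquad e_k=\gamma,\qquad e_l=\min(E_l,|b_l|)\quad(l\ne k).
\]
These numbers are nonnegative. They vanish for $l<k$, and they all vanish for the \emph{empty} hint $\gamma=0$.

\begin{lemma}\label{lem:surplus}
Take Bob's weights and types for a neuron $n$ at a scale $\rho$.
\begin{enumerate}
\item[(i)] If $k<n$, then $E_n\ge\min(\lambda_k\gamma,\rho)$.
\item[(ii)] If $\gamma=0$, or $k\ge n$, or $k$ is frozen, then $E_n\le\sum_{l\text{ frozen}}\lambda_le_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $\lambda_k>0$. Put $e'_k=\gamma'=\min(\gamma,\rho/\lambda_k)$. Put $e'_j=\sum_{l<j}w_{jl}e'_l$ for active $j>k$, and $e'_j=0$ for the remaining $j$. By the description of $\lambda$ through paths, $\sum_lw_{nl}e'_l=\lambda_k\gamma'$. For active $j>k$, the product $\lambda_je'_j$ is the part of this sum coming from paths through $j$. Hence $\lambda_je'_j\le\rho<\lambda_j|b_j|$, so $e'_j\le|b_j|$. Induction on $j$ now gives $e'_j\le e_j$, and therefore $E_n\ge\lambda_k\gamma'$.

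(ii) By \eqref{eq:lambda}, $\sum_{l<n}\lambda_le_l=E_n+\sum_{j\text{ active}}\lambda_jE_j$. Under the hypothesis, $E_j\ge e_j$ for every active $j$.
\end{proof}

\subsection{States of the protocol}

Set
\[
\zeta=10^{-6}s^{-4},\qquad \eta=\zeta/100,\qquad \kappa_n=1-\frac n{2s}\in[\tfrac12,1].
\]
The \emph{report} of a number is its truncation to $\lceil\log_2(1/\eta)\rceil+1$ significant binary digits. Two numbers with the same report have the same sign, and they differ by at most $\eta$ times the absolute value of either. We only report multiples of $1/8$ of magnitude at most $2^{\poly(N)}$. So there are $\poly(N)$ possible reports.

A \emph{state} consists of a neuron $n>d$, a hint $(k,\gamma)$, and reports of $A_n,a_k,B_n,b_k,E_n$. Each of these numbers is known to one player, so the pairs $(x,y)$ matching a state form a rectangle. The state is \emph{valid} if all real numbers with these reports satisfy
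\begin{gather}
\gamma=0,\quad\text{or}\quad b_k-a_k\ge\gamma\ \text{ and }\ |b_k|\le100s\gamma;\label{eq:H}\\
A_n-B_n+\kappa_nE_n\ \ge\ \zeta\,(|A_n|+|B_n|+E_n)\ >\ 0.\label{eq:G}
\end{gather}
If the true values satisfy \eqref{eq:G} with $2\zeta$ in place of $\zeta$, then \eqref{eq:G} holds for all numbers with the same reports. Initially $A_s>0\ge B_s$. So after announcing reports, the players are in a valid state with $n=s$ and an empty hint.

\begin{lemma}\label{lem:descend}
Suppose the reports of the hint guarantee \eqref{eq:H}, and for some $l<n$,
\begin{equation}\label{eq:O}
a_l-b_l+\kappa_{n-1}e_l\ \ge\ 2\zeta\,(|a_l|+|b_l|+e_l)\ >\ 0 .
\end{equation}
If $l\le d$, then $x_l>y_l$. If $l>d$, then the state at $l$ with the same hint that contains $(x,y)$ is valid.
\end{lemma}
\begin{proof}
If $l=k$ and $\gamma>0$, then \eqref{eq:O} contradicts \eqref{eq:H}. So $e_l\le\min(E_l,|b_l|)$. For an input this gives $e_l=0$, and thus $x_l>y_l$.

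Let $l>d$. If $v_l=\max(u_l,0)$, then $a_l>b_l-\kappa_{n-1}e_l\ge0$. So $A_l=a_l$, and either $B_l=b_l$ or $B_l<0=b_l$. If $v_l=\min(u_l,0)$, then $b_l<0$, since $b_l=0$ would force $e_l=0$ and $a_l>0$. So $B_l=b_l$, and either $A_l=a_l$ or $A_l>0=a_l$. In every case there is $t\ge0$ with
\[
A_l-B_l=a_l-b_l+t,\qquad |A_l|+|B_l|=|a_l|+|b_l|+t .
\]
Since $\kappa_l\ge\kappa_{n-1}\ge\frac12$, we get
\[
A_l-B_l+\kappa_lE_l\ge(a_l-b_l+\kappa_{n-1}e_l)+t+\tfrac12(E_l-e_l)\ge2\zeta(|A_l|+|B_l|+E_l)>0.\qedhere
\]
\end{proof}

\subsection{Transitions}

\begin{lemma}\label{lem:step}
From any valid state at $n$, a protocol with $\poly(N)$ nodes leads to an answer, to a valid state at a neuron $l<n$, or to a valid state at $n$ with a strictly larger report of $E_n$.
\end{lemma}

There are $\poly(N)$ states, and these transitions create no cycles. So Lemma \ref{lem:step} and Fact \ref{fact:kw} prove Theorem \ref{thm:mono}.

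\begin{proof}
\textbf{Choosing the scale}. Put $M=|A_n|+|B_n|+E_n$ and $G=A_n-B_n+\kappa_{n-1}E_n$. By \eqref{eq:G}, $G\ge\zeta M+E_n/(2s)$. Across the state, $G$ varies by at most $\eta M\le G/100$. So we can fix a number $g>0$, depending only on the state, with $g\le G\le4g$ throughout. Using \eqref{eq:G} again,
\begin{equation}\label{eq:bounds}
M\le4g/\zeta,\qquad B_n-A_n\le E_n\le8sg .
\end{equation}
Let $\Delta=1000s^2g$. Alice announces a scale $\rho$ given by Lemma \ref{lem:stable} for her input, so that
\[
2000s^2g\le\rho\le2000s^3g .
\]
The state and $\rho$ are remembered until the end of the transition. Each player computes weights and types at this scale, and we mark them with superscripts $x$ and $y$.

Suppose $\gamma>0$ and $k<n$. Since $E_n<\rho$, Lemma \ref{lem:surplus}(i) gives $\lambda^y_k\gamma\le8sg$. Then \eqref{eq:H} gives $\lambda_k^y|b_k|\le800s^2g\le\rho$, so $k$ is frozen for Bob. Thus Lemma \ref{lem:surplus}(ii) always applies. Moreover, $\lambda_l^ye_l\le\rho$ for every $l$ frozen for Bob, including $l=k$.

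The players announce the reports of $\beta^x$ and $\beta^y$. If these differ, they trace the circuit that computes the report of $\beta$ from $\tau$. This finds a neuron whose two types differ, and they go to Case 2.

\textbf{Case 1}: the reports of $\beta$ agree. By \eqref{eq:decomp} and \eqref{eq:bounds}, $|\beta^x|\le M+s\rho\le5g/\zeta$. Hence $|\beta^x-\beta^y|\le g/20$. For $l<n$ define
\[
P_l=\lambda^x_la_l\,\mathbb I(\tau^x_l=0),\qquad P'_l=\lambda^y_l(b_l-\kappa_{n-1}e_l)\,\mathbb I(\tau_l^y=0).
\]
These numbers have magnitude at most $2\rho$. By \eqref{eq:decomp} and Lemma \ref{lem:surplus}(ii),
\[
\sum_lP_l-\sum_lP_l'\ \ge\ G-|\beta^x-\beta^y|\ >\ g/2 .
\]
Alice rounds her numbers down, and Bob rounds his up, to multiples of $g/(4s)$. Her sum remains larger, and each entry has $O(s^4)$ possible values. By scanning they find $l$ with $P_l-P'_l\ge g/(4s)$.

They announce their types of $l$ and the reports of $\lambda_l$. If the types differ, they go to Case 2. If the reports differ, they trace the circuit for $\lambda_l$ and go to Case 2. Otherwise $l$ is frozen for both, because $P_l\neq P_l'$. With $\lambda=\lambda_l^y$ we then have $|\lambda a_l-P_l|\le\eta\rho$, and so
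\[
\lambda(a_l-b_l+\kappa_{n-1}e_l)\ge\frac g{4s}-\eta\rho\ge\frac g{5s},\qquad
\lambda(|a_l|+|b_l|+e_l)\le4\rho\le8000s^3g .
\]
This implies \eqref{eq:O}, and Lemma \ref{lem:descend} completes the transition.

\textbf{Case 2}: the players know $j$ with $\tau_j^x\ne\tau_j^y$. They announce the reports of $\lambda_j$. If these differ, tracing finds a \emph{larger} index whose types differ, and they restart Case 2 there. So suppose the reports agree. Put $\lambda=\lambda_j^y$, which is positive because $j$ is active for one player.

By the choice of $\rho$, the number $\lambda_j^xa_j$ is at distance at least $\Delta$ from $\pm\rho$. Since $\eta(\rho+\Delta)\le\Delta/2$, the number $\lambda a_j$ lies on the same sides of $\pm\rho$, at distance at least $\Delta/2$. The types differ, so one of $\pm\rho$ lies between $\lambda a_j$ and $\lambda b_j$. Writing $D=|a_j-b_j|$, we get $\lambda D\ge\Delta/2$ and $\lambda(|a_j|+|b_j|)\le2\rho+\lambda D$. As $\rho\le2s\Delta$, it follows that
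\begin{equation}\label{eq:D}
\lambda D\ge\Delta/2,\qquad |a_j|+|b_j|\le9sD .
\end{equation}
The players announce the reports of $a_j$ and $b_j$. By \eqref{eq:D}, these determine the sign of $a_j-b_j$, and determine $D$ to within one percent.

If $a_j>b_j$, then \eqref{eq:O} holds at $j$ for the empty hint, and Lemma \ref{lem:descend} applies.

If $b_j>a_j$, they use the reports to choose a power of two $\gamma'\in[D/8,D/2]$, and replace the hint by $(j,\gamma')$. Here $\gamma'\ge1/8$ because $D$ is a positive integer. By \eqref{eq:D}, the reports of $a_j,b_j$ guarantee \eqref{eq:H} for the new hint. Let $E'_n$ be the new value of $E_n$. Lemma \ref{lem:surplus}(i) gives
\[
E'_n\ge\min(\lambda\gamma',\rho)\ge\Delta/16\ge62s^2g .
\]
Together with \eqref{eq:bounds}, this yields
\[
A_n-B_n+\kappa_nE_n'\ \ge\ \tfrac12E_n'-8sg\ \ge\ 8g+2\zeta E_n'\ \ge\ 2\zeta(|A_n|+|B_n|+E_n').
\]
So the new state at $n$ is valid. Also $E'_n>7E_n$, so the report has increased.

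Every node above records only the state, $\rho$, a constant number of indices and reports, and a position in a trace or scan. Restarts of Case 2 increase $j$. The transition is therefore acyclic and has $\poly(N)$ nodes.
\end{proof}

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

Let $\theta=1/(8sQ)$. Shift every gate so that it vanishes at $\vx=\bm0$, and restore the outputs with biases. All gate values then lie in $[-1,1]$ for $\vx\in[0,1]^d$. Subtract the largest output bias from all of them, and raise any bias below $-10$ to $-10$. This preserves all certificates of radius at most $1$. Round the biases to multiples of $\theta$.

For a gate $g$, let $\tilde g$ be $g$ rounded to a multiple of $\theta$. Define
\[
V(a,b)=\max_{\alpha,\beta\in\theta\mathbb Z\cap[-1,1]}\big(\tilde g(\alpha,\beta)+\min\{a-\alpha,\ \alpha-a,\ b-\beta,\ \beta-b\}\big).
\]
Then $|V-g|\le3\theta$ on $[-1,1]^2$. Write $V=\max_i\min_{j\le4}t_{ij}$, where each $t_{ij}$ is a constant plus one of $\pm a,\pm b$. Replace $g$ by
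\[
\widehat V=-3+\theta\sum_{k=0}^{6/\theta-1}\clip\Big(\sum_i\clip\Big(\sum_{j\le4}\clip\Big(\frac{t_{ij}+3}\theta-k\Big)-3\Big)\Big).
\]
For arbitrary values of the $t_{ij}$, the $k$-th term is $1$ if $V\ge-3+(k+1)\theta$ and $0$ if $V\le-3+k\theta$. Hence $|\widehat V-V|\le\theta$ whenever $|V|\le3$.

IBP is exact on $\clip(t)=1-\operatorname{ReLU}(1-\operatorname{ReLU}(t))$, and the remaining weights above the $t_{ij}$ are nonnegative. So IBP evaluates $\widehat V$ at the lower endpoints and at the upper endpoints of the $t_{ij}$. If the endpoints of both arguments are within $\delta\le3/2$ of their values in $F$ at $\vx$, then those of $\widehat V$ are within $\delta+4\theta$ of the value of $g$. By induction, the endpoints of logit $c$ are within $\epsilon+4s\theta+\theta<\epsilon+1/Q$ of $F_c(\vx)$. Taking $\epsilon=r-1/Q$ proves the proposition. \qed

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

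\subsection{The dataset}

Let $w$ be large, $K=w^2$ and $m=w^{30}$. Take the pyramid graph with vertices $(a,b)$ for $1\le b\le a\le3w+1$. For $a\le3w$, the predecessors of $(a,b)$ are $(a+1,b)$ and $(a+1,b+1)$. The other vertices are sources, and $(1,1)$ is the \emph{apex}. A set of vertices is \emph{reachable} if it can be obtained from $\emptyset$, through sets of size at most $3w$, by deleting vertices and by adding vertices whose predecessors are all present. Cook's pebbling bound \cite{cook} says that no reachable set contains the apex.

A \emph{block} is a vertex or one of the constraints below. For each block $v$, Alice holds an index $j_v\in[m]$, and Bob holds $m$ \emph{cells} $y_{v,1},\dots,y_{v,m}\in\Sigma_v$. Here $\Sigma_v=\{0,1\}^K$ for a vertex and $\Sigma_v=[K]$ for a constraint. For each vertex $u$, Alice also holds $t_u\in\{0,1\}^K$ with first bit $0$. Write $x_v\in\mathcal A_v$ for her data in block $v$. For a vertex $u$ and a constraint $p$, put
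\[
b_u=y_{u,j_u},\qquad \delta_{u,i}=b_{u,i}-t_{u,i},\qquad k_p=y_{p,j_p}.
\]
Each vertex $u$ \emph{owns} the following constraints $p$.
\begin{enumerate}
\item[(C1)] For each $i\in[K]$: if $\delta_{u,i}=-1$, then $k_p<i$ and $\delta_{u,k_p}\ne0$.
\item[(C2)] If $u$ has predecessors $u',u''$, for each $i,i'\in[K]$: if $\delta_{u',i}=\delta_{u'',i'}=1$, then $\delta_{u,k_p}\ne0$. If $u$ is a source, there is instead one constraint, $\delta_{u,k_p}\ne0$.
\item[(C3)] If $u$ is the apex, for each $i\in[K]$: $\delta_{u,i}\neq1$.
\end{enumerate}
There are $n=O(w^6)$ blocks. To \emph{evaluate} a constraint, Alice announces at most four indices, Bob announces $k_p$, and both announce the relevant bits. Let $X_c\times Y_c$, for $c\in[d]$, list all the resulting rectangles on which a constraint is violated. Then $d=w^{O(1)}$. Define
\[
z^x_c=\mathbb I(x\in X_c),\qquad z^y_c=\mathbb I(y\notin Y_c).
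\]
The positive points are $\frac13\bm1+\frac23z^x$, and the negative points are $\frac23z^y$. Their $c$-th coordinates differ by $1$ if $(x,y)\in X_c\times Y_c$, and by $\frac13$ otherwise.

\subsection{A small MaxMin network}

We build a circuit with gates $\min$, $\max$ and affine functions with nonnegative weights, in the manner of monotone interpolation \cite{pudlak}. Let $H=\alpha(x)+\beta(y)$. A gate $g$ \emph{realizes $H\ge c$ on $X\times Y$} if $g(z^x)\ge c-\alpha(x)$ on $X$ and $g(z^y)\le\beta(y)$ on $Y$. All our functions $\alpha,\beta$ take integer values of $O(K)$ bits. We use four rules.
\begin{enumerate}
\item[(a)] An inequality that is true throughout $X\times Y$ is realized by the constant $\min_Y\beta$.
\item[(b)] On $X_c\times Y_c$, every inequality is realized by $T(2z_c-1)$, with $T=2^{O(K)}$.
\item[(c)] Nonnegative combinations of realized inequalities are realized.
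\item[(d)] If an announcement splits a rectangle and an inequality is realized on each piece, then it is realized on the whole. Take the maximum of the gates if Alice spoke, and the minimum if Bob spoke.
\end{enumerate}
For each vertex $u$ and index $j$, work on the rectangle $\{j_u=j\}$. Put $H_{u,0}=0$ and $H_{u,i}=2H_{u,i-1}+\delta_{u,i}$.

\textbf{Step 1}: $H_{u,i}\ge0$ and $H_{u,i}\pm\delta_{u,k}\ge0$ are realized for all $k\le i$. We use induction on $i$, and first realize $H_{u,i-1}+\delta_{u,i}\ge0$. Evaluate (C1) for $i$. If it is violated, use (b). If $\delta_{u,i}\ge0$, use $H_{u,i-1}\ge0$. Otherwise $\delta_{u,k}=\pm1$ for a known $k<i$, so $H_{u,i-1}\ge1$ is realized. Rule (d) combines the cases. This realizes $H_{u,i}-H_{u,i-1}\ge0$, which gives $H_{u,i}\ge0$ and the claims for $k<i$. For $k=i$, use $H_{u,i}-\delta_{u,i}=2H_{u,i-1}$ and $H_{u,i}+\delta_{u,i}=2(H_{u,i-1}+\delta_{u,i})$.

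\textbf{Step 2}: Let $R\subseteq\{j_u=j\}$ be a rectangle. Suppose $H_{u,K}\ge1$ and $L\ge0$ are realized on $R$, and $L\ge1$ is realized on each rectangle $R\cap\{\delta_{u,i}=1\}$. Then $L\ge1$ is realized on $R$. To see this, we realize $L+2^{K-i}H_{u,i}\ge1$ for $i=K,\dots,0$. The case $i=K$ is a sum. To pass from $i$ to $i-1$, announce the $i$-th bits. If $\delta_{u,i}=1$, combine $L\ge1$ with $H_{u,i-1}\ge0$. Otherwise, add $-2^{K-i}\delta_{u,i}\ge0$ to the inequality for $i$.

\textbf{Step 3}: $H_{u,K}\ge1$ is realized for every $u$ and $j$. Proceed from the sources to the apex. On a rectangle where the premise of a constraint (C2) holds, evaluate that constraint. Then (b) or Step 1 realizes $H_{u,K}\ge1$ there. This settles the sources. For other vertices, announce $j_{u'}$ and $j_{u''}$. Apply Step 2 with $L=H_{u,K}$, first at $u''$ on each rectangle $\{\delta_{u',i}=1\}$, and then at $u'$.

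Finally, apply Step 2 at the apex with $L=0$, using (C3), and combine over its index by (d). This realizes $0\ge1$ everywhere. We obtain a monotone function $g$, of length $\poly(w)$, with $g(z^x)\ge1$ and $g(z^y)\le0$ for all $x,y$. In particular $z^x\not\le z^y$, so the classes are at distance $1$.

To prove (i), we may assume $\epsilon$ is rational. Apply $t\mapsto\clip((t-\epsilon)/(1-2\epsilon))$ to every input coordinate, and feed the results to $g-\frac12$. At a positive point, the lower endpoints entering $g$ are at least $z^x$. At a negative point, the upper endpoints are at most $z^y$. So IBP certifies radius $\epsilon$.

\subsection{A lower bound for protocols}

\begin{lemma}\label{lem:lower}
For large $w$, every protocol that finds a violated constraint has more than $2^{w/2}$ nodes.
\end{lemma}

\begin{proof}
Suppose a smaller protocol exists. A set $I$ of blocks is \emph{closed} if, with each constraint, it contains the at most three vertices mentioned in it. Let $I$ be closed and let $D\subseteq I$ be a set of vertices. A pair $(x,y)$ is \emph{$(I,D)$-consistent} if it satisfies all constraints in $I$, $b_u>t_u$ as binary numbers for $u\in D$, and $b_u=t_u$ for the other vertices of $I$. A \emph{box} is a set of Bob's inputs obtained by fixing at most $w$ cells.

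\textbf{Cleaning}. Process the nodes from the leaves to the root. At a node with rectangle $X\times Y$, first remove all inputs discarded so far. Then perform three steps.

\emph{First}, while some box meets $Y$ in a nonempty set of relative density below $2^{-w^2}$, discard that set. Each box is used at most once, and the boxes on a given set of cells partition Bob's inputs. So the discarded density is at most $(nm+1)^w2^{-w^2}$.

\emph{Second}, discard every \emph{stuck} $x$. We call $x$ stuck if, for some closed $I$ with $|I|\le w$, some $D$ and some vertex $u\in I\setminus D$, there is an $(I,D)$-consistent pair in $\{x\}\times Y$ but no $(I,D\cup\{u\})$-consistent one.

To bound the density of these inputs, fix $I,D,u$ and all of $x$ except $t_u$. For each value $t$ that is stuck for this choice, select an $(I,D)$-consistent pair $(x^t,y^t)$. On this pair, the constraints in $I$ refer to at most $2w$ positions of $u$. Record those positions and the bits of $t$ there. Suppose $t<t'$ have the same record. Then the constraints in $I$ see the same data on $(x^t,y^{t'})$ as on $(x^{t'},y^{t'})$. But $b_u=t'>t$, so $(x^t,y^{t'})$ is $(I,D\cup\{u\})$-consistent, a contradiction. Thus at most $(2K+1)^{2w}$ of the $2^{K-1}$ values are stuck. Summing over $I,D,u$, the discarded density is $2^{-w^2+O(w\log w)}$.

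\emph{Third}, divide $X$ into \emph{parts}. While the unassigned set $X^*$ has density at least $2^{-w}$, choose a closed $I$ and a value $a\in\mathcal A_I=\prod_{v\in I}\mathcal A_v$ that maximize $\Pr_{x\in X^*}[x_I=a]\,|\mathcal A_I|\,2^{-|I|}$. Make $X'=\{x\in X^*:x_I=a\}$ a part, with \emph{kernel} $I$. Discard the final remainder. Comparison with the empty set gives $|I|\le w$. Any set $T$ disjoint from $I$ has closure of size at most $4|T|$. Applying maximality to the union of this closure with $I$, and summing over the added coordinates, gives
\begin{equation}\label{eq:spread}
\Pr_{x\in X'}[x_T=a']\le16^{|T|}/|\mathcal A_T|\qquad\text{for all }a'.
\end{equation}

In total, an $o(1)$ fraction of each player's inputs is discarded. Each cleaned rectangle is still covered by the cleaned rectangles of its children.

\textbf{Extension}. Let $X'$ be a part with kernel $I$ in a cleaned rectangle $X\times Y$, and let $y^0\in Y$. Suppose each $x\in X'$ specifies target values for the cells $(v,j_v)$ of some blocks $v\notin I$. Suppose the target for a vertex $u$ equals $t_u$, except possibly in the first bit. We claim that some $x\in X'$ has all its targets met by some $y\in Y$ that agrees with $y^0$ on the cells $(v,j_v)$ for $v\in I$.

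Let $\mathcal B$ be the box fixing those cells as in $y^0$, and draw $y$ uniformly from $\mathcal B$. The set $Y\cap\mathcal B$ has relative density at least $2^{-w^2}$. The Hamming distance from $y$ to this set, counted in cells, deviates from its mean by $t$ in either given direction with probability at most $e^{-2t^2/(nm)}$ \cite{mcdiarmid}. So its mean is at most $w\sqrt{nm}$, and it is at most $\ell=2w\sqrt{nm}$ with probability $1-o(1)$. Mark each cell independently with probability $q=1/(4\ell)$. With probability at least $1/2$, some element of $Y\cap\mathcal B$ agrees with $y$ on all marked cells.

Say that $x$ \emph{succeeds} if all its target cells are marked and carry their target values in $y$. Let $\pi(x)$ be the probability of this, and let $Z=\mathbb E_{x\in X'}[\mathbb I(x\text{ succeeds})/\pi(x)]$. Then $\mathbb EZ=1$. If $x$ and $x'$ request the same value in the same cell of block $v$, then $x_v=x'_v$. If they request different values in one cell, they cannot both succeed. Using \eqref{eq:spread} and $|\Sigma_v|/|\mathcal A_v|\le K/m$, we get
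\[
\mathbb EZ^2\le\sum_{T:\,T\cap I=\emptyset}\ \Pr_{x,x'\in X'}[x_T=x'_T]\prod_{v\in T}\frac{|\Sigma_v|}q\le\Big(1+\frac{16K}{qm}\Big)^n=1+O(w^{-3}).
\]
So some $x$ succeeds with probability $1-o(1)$. The two events occur together with positive probability, which proves the claim.

\textbf{Walking to a leaf}. Call a node \emph{live} if it has a part $X'$ with kernel $I$, a reachable $D\subseteq I$, and $y^0\in Y$ such that $(x,y^0)$ is $(I,D)$-consistent for $x\in X'$. This condition depends on $x$ only through $x_I$. At the root, $X$ has density above $1/2$, so its first part has an empty kernel. Thus the root is live.

At a live node, fix such a part and take $D$ maximal. Suppose each $x\in X'$ is given a closed set $I(x)\supseteq I$ of size at most $3w$. We show that some pair $(x,y)\in X'\times Y$ is $(I(x),D(x))$-consistent for a reachable set $D(x)$.

Obtain $D(x)$ from $D$ by adding vertices of $I(x)$ whose predecessors are all present, for as long as possible. This set is reachable. If it contained $u\in I\setminus D$, then $D\cup\{u\}$ would be reachable. Since $x$ is not stuck, this would contradict the maximality of $D$. So $D(x)\cap I=D$.

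Now set targets for the blocks of $I(x)\setminus I$. For a vertex $u$, the target is $t_u$, with the first bit changed to $1$ if $u\in D(x)$. Together with $y^0$, this fixes $b_u$ for every vertex of $I(x)$. For a constraint owned by $u\in D(x)$, the target is the first position at which $b_u$ and $t_u$ differ. Other targets are arbitrary. The extension claim gives a pair $(x,y)$ meeting its targets. The constraints in $I$ hold as before. Among the new ones, (C1) holds because the first difference at a vertex of $D(x)$ is $+1$. The premise of (C2) puts all predecessors of $u$ in $D(x)$, and hence $u$ too, so (C2) holds. Constraint (C3) holds because the apex is not in $D(x)$.

At an inner node, let $I(x)$ be the union of $I$ and the kernels of the parts that contain $x$ at the two children, where such parts exist. The resulting pair lies in the cleaned rectangle of a child. Restricting $D(x)$ to the corresponding kernel shows that this child is live. Hence some leaf is live. There, let $I(x)$ be the closure of $I\cup\{p\}$, where $p$ is the constraint named by the leaf. The resulting pair satisfies $p$, a contradiction.
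\end{proof}

\subsection{Completing the proof}

Suppose a Lipschitz network certifies radius $r>1/6$. Add a gate computing half the difference of its two logits. Its values at any positive and any negative point differ by at least $2r$. Number the gates $1,\dots,s$ in topological order, give every input the number $0$, and set $\theta=(2r-\frac13)/(2s+3)$.

A state consists of a gate or input, with number $i$, and the two players' values there, rounded down to multiples of $\theta$. Each value ranges over an interval of length at most $1$, so there are polynomially many states. Call a state valid if all values with these roundings differ by more than $\frac13+2i\theta$. The state at the output is valid. At a valid gate, the Lipschitz property gives an argument whose two values differ by more than $\frac13+2i\theta$. After announcing the rounded values of both arguments, the players can therefore move to a valid state with a smaller number. A valid input has values differing by more than $\frac13$, so it names a violated constraint.

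For fixed $r$, this protocol has size polynomial in $s+d$. Lemma \ref{lem:lower} gives $s\ge2^{\Omega(w)}$, which proves (ii) because $d=w^{O(1)}$. Part (iii) follows from (ii) and Theorem \ref{thm:main}, applied with a constant $Q$ such that $r-\frac1{2Q}>\frac16$. \qed

\end{document}
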